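# Beyond Pairwise Convexification: A Sharp Helly Theorem for GARP and Relaxations of the Houtman–Maks Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Hu (2026) formulate the Houtman–Maks index by convexifying constraints on pairs of observations. We ask how much irrationality is visible in pairs, or in groups of $k$ observations. Suppose that there are $m$ goods and that relative prices are at most $\rho\ge2$. We show that the worst $k$ observations determine Afriat's efficiency index of the whole dataset up to an error of order $\min\{1,(\log\rho)^2k^{-2/(m-1)}\}$, whatever the sample size. This bound is sharp in $k$, $m$ and $\rho$ simultaneously, up to absolute constants. With three or more goods, it is attained by datasets in which every $k$ observations are exactly rationalizable. With two goods and unrestricted prices, the efficiency index is at least the square of its pairwise version, and no fixed group size gives a better guarantee. Finally, we locate the level at which $k$-wise convexification begins to give a Houtman–Maks bound whose quality does not deteriorate with the sample size.

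## 1. Introduction

Whether a consumer behaves as a utility maximizer can be decided from her purchases alone. By the theorem of Afriat (1967), in the form given by Varian (1982), a finite dataset is rationalizable exactly when it satisfies the Generalized Axiom of Revealed Preference (GARP), which forbids certain cycles of comparisons. Real data often contain such cycles, so applied work reports a distance from the axiom. The efficiency index of Afriat (1973) is the share of each budget that can be kept while breaking all forbidden cycles. The index of Houtman and Maks (1985), abbreviated HM, is the share of observations that can be kept.

Computing the HM index is NP-hard (Smeulders et al. 2014). Improving on Demuynck and Rehbeck (2023), He and Hu (2026) give a mixed-integer programming (MIP) formulation with linearly many variables. They attach a potential to each observation and take the convex hull of the constraints on each *pair* of observations. Taking hulls over groups of $k$ observations gives a hierarchy of linear programs that runs from their relaxation to the index itself. We show that level $k$ certifies almost nothing when every $k$ observations satisfy GARP. The strength of the hierarchy therefore depends on the following question:

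$$\textit{How many observations must be examined together to see how irrational a dataset is?}\tag{1}$$

For merely detecting a violation, the answer is classical. Pairs suffice with two goods (Rose 1958). With three goods they do not (Gale 1960), and neither does any fixed group size (Shafer 1977, Heufer 2014). These results do not say how severe an undetected violation can be.

We answer Question (1) with a Helly-type theorem (Theorem 1). If relative prices are at most $\rho$, then groups of size $\bigl(\Theta(\log\rho)/\sqrt\delta\bigr)^{m-1}$ are necessary and sufficient to determine the efficiency index within a small error $\delta$. The hidden constants are absolute. For two goods, we also prove a quantitative form of Rose's theorem that needs no bound on prices (Theorem 2). For example, pairwise efficiency $0.9$ guarantees overall efficiency $0.81$, and no larger number is guaranteed.

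We then return to the formulation (Theorem 3). Above the threshold, the level-$k$ relaxation can be rounded to a subset of efficiency at least $1-\delta$. The rounding deletes $O(\log k\log\log k)$ times as many observations as the relaxation does. Below the threshold, with three or more goods, the ratio can grow linearly in the sample size.

Section 2 fixes notation and describes the closest earlier work. Section 3 proves the Helly theorem, Section 4 treats two goods, and Section 5 analyzes the hierarchy.

## 2. Preliminaries

A dataset $D=\{(p^i,q^i)\}_{i\in[n]}$ consists of strictly positive price vectors and nonzero, nonnegative bundles in $\mathbb R^m$. Repeated observations are allowed. Put

$$a_{ij}:=\langle p^i,q^j-q^i\rangle,\qquad r_{ij}:=\frac{\langle p^i,q^j\rangle}{\langle p^i,q^i\rangle}.$$

A *cycle* is a cyclically ordered list of distinct observations, and its *steps* are its consecutive pairs $i\to j$. A cycle of length one has the single step $i\to i$. The dataset satisfies *GARP* if no cycle has $a_{ij}\le0$ on every step and $a_{ij}<0$ on some step.

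**Definition 1 (Efficiency).** The *value* of a cycle is the largest $r_{ij}$ over its steps. The *efficiency index* $E(D)$ is the smallest value of a cycle. The *$k$-wise efficiency index* $E_k(D)$ is the smallest value of a cycle of length at most $k$.

This is the usual cycle form of Afriat's index, and $E_k(D)$ is the lowest efficiency of a subset of at most $k$ observations. We have $E(D)\le E_k(D)\le1$, and GARP implies $E(D)=1$. The index $E_2$ corresponds to the weak axiom. Dembo et al. (2026), for instance, report it alongside $E$.

Let $\mathsf{HM}(D)$ be the largest fraction of observations in a subset that satisfies GARP. Let $\mathsf{HM}_\delta(D)$ be the largest fraction in a subset of efficiency at least $1-\delta$.

**Definition 2 (Price range).** The class $\mathcal D(m,\rho)$ consists of all datasets on $m$ goods with $p^i_\ell\le\rho\,p^i_{\ell'}$ for all $i,\ell,\ell'$.

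The number of observations, the bundles and the incomes are unrestricted. Rescaling a price vector leaves every $r_{ij}$ unchanged, so we may assume that $p^i\in[1,\rho]^m$. The test instances of He and Hu (2026) have $\rho=2$.

Our arguments draw on several earlier ideas. Heufer (2014) relates irreducible violations to Hamiltonian cycles on the convex monotonic hull of the bundles. Boodaghians and Vetta (2015) realize digraphs by placing bundles on a sphere. Our long cycles follow this picture, and the new difficulty is to make every step save a large share of the budget, uniformly in $m$.

The exponent $(m-1)/2$ is familiar from the approximation of convex bodies by polytopes (Dudley 1974, Bronshtein and Ivanov 1975). Naszódi et al. (2020) obtain it with a constant that is exponential in the dimension. Lemma 1 is a variant of those results and of the kernels of Agarwal et al. (2004), and we prove it using the change of variables of Minty (1962).

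In related work, Cherchye et al. (2018) characterize the prices for which pairs detect every violation. Crawford and Tian (2026) show that GARP on a fixed number of observations loses its power as goods are added. We know of no earlier bound of the kind in Theorem 1 or Theorem 2.

## 3. A Helly Theorem for GARP

In this section, we determine the worst-case gap between $E_k$ and $E$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $k\ge1$ and $\rho\ge2$, and put $\theta:=(\log_2\rho)^2\,k^{-2/(m-1)}$. Then*

$$c\min\{1,\theta\}\ \le\ \sup_{D\in\mathcal D(m,\rho)}\bigl(E_k(D)-E(D)\bigr)\ \le\ \min\{1,441\,\theta\}.$$

*For $m\ge3$, the lower bound is achieved by a dataset in which every $k$ observations satisfy GARP.*

In particular, if every $k$ observations satisfy GARP, then $E(D)\ge1-441\theta$. On the other hand, even for $\rho=2$, the worst-case error stays above an absolute constant as long as $k\le2^m$.

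The proof has three parts. Section 3.1 shortens a cycle by keeping only a few nearly cheapest bundles. Section 3.2 constructs long irreducible cycles for $m\ge3$, and Section 3.3 gives a substitute for $m=2$. Section 3.4 combines them.

### 3.1. Short Cycles via Nearly Cheapest Bundles

**Lemma 1.** *Let $Q$ be a finite nonempty set of bundles, let $\rho\ge2$, and let $0<\delta\le1$. There is a subset $Q'\subseteq Q$ with $|Q'|\le(21\log_2\rho/\sqrt\delta)^{m-1}$ such that*

$$\min_{q\in Q'}\langle p,q\rangle\le(1+\delta)\min_{q\in Q}\langle p,q\rangle\qquad\text{for all }p\in[1,\rho]^m.$$

*Proof.* Let $d:=m-1$. Dividing by $p_m$ places $p$ in $[1/\rho,\rho]^d\times\{1\}$. This set is covered by $\lceil2\log_2\rho\rceil^d\le(3\log_2\rho)^d$ boxes of the form $\prod_{\ell\le d}[b_\ell,2b_\ell]\times\{1\}$. It suffices to serve each box with at most $(7/\sqrt\delta)^d$ bundles.

After a change of units, the box is $[1,2]^d\times\{1\}$. Scale all bundles by a common factor so that $\min_Q\|q\|_1=1$. A cheapest bundle $q$ at a price $p$ in the box then satisfies $1\le\|q\|_1\le\langle p,q\rangle\le2$.

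Select bundles greedily. While some price $p^t$ in the box is not served within the factor $1+\delta$, add a bundle $q^t$ that is cheapest at $p^t$. For $s<t$, we have $\langle p^t,q^s-q^t\rangle>\delta$ and $\langle p^s,q^s-q^t\rangle\le0$. Hence

$$\langle p^t-p^s,\,q^s-q^t\rangle>\delta,$$

and the last coordinate contributes nothing to this inner product.

Let $z^t\in\mathbb R^d$ consist of the first $d$ coordinates of $q^t-p^t/d$. The inequality $\|u+v\|_2^2\ge4\langle u,v\rangle$ gives $\|z^s-z^t\|_2^2>4\delta/d$, so $\|z^s-z^t\|_\infty>2\sqrt\delta/d$. The cubes of side $2\sqrt\delta/d$ centered at the points $z^t$ are therefore disjoint.

After adding $3/d$ to every coordinate, these cubes lie in the simplex $\{y\ge0:\sum_\ell y_\ell\le5\}$, whose volume is $5^d/d!\le(5e/d)^d$. Their number is at most $(5e/(2\sqrt\delta))^d\le(7/\sqrt\delta)^d$. ∎

**Proposition 1.** *Let $D\in\mathcal D(m,\rho)$ with $\rho\ge2$, and let $0<\delta\le1$. If $k\ge(21\log_2\rho/\sqrt\delta)^{m-1}$, then $E_k(D)\le(1+\delta)E(D)$.*

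*Proof.* Apply Lemma 1 to the bundles on a cycle of value $E(D)$. For each selected bundle, choose one observation of the cycle with that bundle. Call the resulting set $I$, so that $|I|\le k$.

At the prices of any $i\in I$, some selected bundle costs at most $1+\delta$ times as much as the bundle that follows $i$ on the cycle. Thus every $i\in I$ points to some $j\in I$ with $r_{ij}\le(1+\delta)E(D)$. Following these pointers produces a cycle inside $I$. ∎

### 3.2. Long Cycles with Three or More Goods

We place the logarithms of the bundles near a Hamiltonian cycle of a lattice box. A lattice step changes only two of the $m$ goods, so on its own it saves a share of the budget that decays like $1/m$. To remove this loss, we perturb all coordinates by labels that are nearly orthogonal at nearby lattice points.

Throughout this subsection, $m\ge3$, $\varepsilon:=10^{-4}$ and $\mu:=2\lfloor m/2\rfloor\ge2m/3$.

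**Lemma 2.** *Let $\gamma^1,\dots,\gamma^L\in\mathbb Z^m$ be distinct. There are vectors $v^1,\dots,v^L\in\{-1,0,1\}^m$, each with coordinate sum zero and $\|v^t\|_2^2=\mu$, such that*

$$|\langle v^s,v^t\rangle|\le\mu/5\qquad\text{whenever }0<\|\gamma^s-\gamma^t\|_1\le\varepsilon m.$$

*Proof.* We use vectors of the form $(\xi,-\xi)$ with $\xi\in\{-1,1\}^{\mu/2}$, followed by a zero if $m$ is odd. If $\varepsilon m<1$, any choice works, so assume that $m\ge10^4$. The number of $z\in\mathbb Z^m$ with $\|z\|_1\le\varepsilon m$ is at most

$$\varepsilon^{-\varepsilon m}\sum_{z\in\mathbb Z^m}\varepsilon^{\|z\|_1}=\Bigl(\varepsilon^{-\varepsilon}\,\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^m\le e^{m/300}.$$

Choose the labels one at a time. By Hoeffding's inequality, a uniformly random $\xi$ violates the requirement against a given earlier label with probability at most $2e^{-\mu/100}\le2e^{-m/150}$. Since $2e^{-m/300}<1$, a valid choice always exists. ∎

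**Proposition 2.** *Let $m\ge3$, let $N\ge2$ be even, and let $0<h\le1/100$. There is a dataset in $\mathcal D(m,e^{2Nh})$ with $N^{m-1}$ cyclically indexed observations such that, for every $t$,*

$$r_{t,t+1}\le1-(h/4000)^2\qquad\text{and}\qquad a_{ts}>0\ \text{ for all }s\notin\{t,t+1\}.$$

*In particular, every proper subset satisfies GARP.*

*Proof.* The grid $\{0,\dots,N-1\}^{m-1}$ has a Hamiltonian cycle. Indeed, a Hamiltonian path through the first $m-2$ coordinates, times the last coordinate, is a spanning rectangular grid with an even side.

Map this cycle into $\mathbb Z^m$ by the injection $z\mapsto\sum_\ell z_\ell(\mathbf e_\ell-\mathbf e_{\ell+1})$, and call the images $\gamma^t$. Each $\gamma^t$ has coordinate sum zero and entries of absolute value at most $N-1$. Each difference $g^t:=\gamma^{t+1}-\gamma^t$ has one entry $1$, one entry $-1$, and zeros elsewhere.

Take labels $v^t$ from Lemma 2, and put $\tau:=1+h$, $\sigma:=h/2000$ and $u^t:=v^t+2v^{t+1}$. Define

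$$q^t_\ell:=\tau^{\gamma^t_\ell}\bigl(1+\sigma v^t_\ell\bigr),\qquad p^t_\ell:=\tau^{-\gamma^t_\ell}\bigl(1-\tfrac34hg^t_\ell-\sigma u^t_\ell\bigr).$$

All prices lie in $[\tau^{-N},\tau^N]$, so relative prices are at most $e^{2Nh}$.

Fix $s\ne t$. Write $\Delta:=\gamma^s-\gamma^t$, $g:=g^t=\mathbf e_\alpha-\mathbf e_\beta$, $u:=u^t$, and

$$w_\ell:=(1+\sigma v^s_\ell)\bigl(1-\tfrac34hg_\ell-\sigma u_\ell\bigr).$$

Then $\langle p^t,q^s\rangle=\sum_\ell w_\ell\tau^{\Delta_\ell}$. Since $g$, $u$ and the labels have coordinate sum zero, $\sum_\ell w_\ell=m-\frac34h\sigma\langle g,v^s\rangle-\sigma^2\langle u,v^s\rangle$. The same expression with $v^t$ in place of $v^s$ equals $\langle p^t,q^t\rangle$, which is at most $2m$. Subtracting gives

$$a_{ts}=X-\tfrac34h\sigma\langle g,v^s-v^t\rangle-\sigma^2\langle u,v^s-v^t\rangle,\qquad X:=\sum_\ell w_\ell(\tau^{\Delta_\ell}-1).\tag{2}$$

The middle term has absolute value at most $3h\sigma=0.0015h^2$.

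We next estimate $X$. Use the identities $\tau^j-1=h\sum_{i=0}^{j-1}\tau^i$ and $\tau^{-j}-1=-h\sum_{i=1}^j\tau^{-i}$ for $j\ge1$. They express $X/h$ as a sum of *up terms* $w_\ell\tau^i$, with $i\ge0$, minus a sum of *down terms* $w_\ell\tau^{-i}$, with $i\ge1$. Because $\Delta$ has coordinate sum zero, there are $P:=\|\Delta\|_1/2\ge1$ terms of each kind.

Call the up term $w_\alpha$ and the down term $w_\beta/\tau$ *special*, if they occur. We have $|w_\ell-(1-\frac34hg_\ell)|\le5\sigma=h/400$. Together with $h\le1/100$, this gives the following bounds.

| | Special term | Every other term |
|---|---|---|
| Up | in $[1-0.77h,\ 1-0.73h]$ | at least $1-0.02h$ |
| Down | in $[1-0.27h,\ 1-0.23h]$ | at most $1-0.98h$ |

If $\Delta=g$, only the two special terms occur. Otherwise, the up terms can be matched to the down terms without matching the two special terms to each other. In each matched pair, the up term then exceeds the down term by at least $0.21h$. Hence

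$$X\le-\tfrac25h^2\ \text{ if }s=t+1,\qquad X\ge\tfrac15Ph^2\ \text{ otherwise}.\tag{3}$$

It remains to control the last term of (2).

**Case 1: $s\ne t+1$ and $4P\le\varepsilon m$.** The three points $\gamma^s,\gamma^t,\gamma^{t+1}$ are pairwise within $\ell_1$-distance $2P+2\le\varepsilon m$. Lemma 2 gives $\langle u,v^s\rangle\le3\mu/5\le\langle u,v^t\rangle$. Thus $a_{ts}\ge(0.2-0.0015)h^2>0$.

**Case 2: $s\ne t+1$ and $4P>\varepsilon m$.** Here $\sigma^2|\langle u,v^s-v^t\rangle|\le6\sigma^2m<0.06Ph^2$. Thus $a_{ts}\ge(0.2-0.0015-0.06)Ph^2>0$.

**Case 3: $s=t+1$.** Now $\langle u,v^{t+1}-v^t\rangle=\mu-\langle v^t,v^{t+1}\rangle\ge0$, so (2) and (3) give

$$-a_{t,t+1}\ge\tfrac13h^2+\sigma^2\bigl(\mu-\langle v^t,v^{t+1}\rangle\bigr).$$

If $\varepsilon m\ge2$, the second summand is at least $\frac45\sigma^2\mu\ge\sigma^2m/2$ by Lemma 2. If $\varepsilon m<2$, the first summand is at least $\sigma^2m/2$. Dividing by $\langle p^t,q^t\rangle\le2m$ yields $r_{t,t+1}\le1-\sigma^2/4=1-(h/4000)^2$. ∎

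**Remark 1.** Without a bound on prices, local consistency gives no guarantee at all for $m\ge3$. For any $\tau>1$, take $q^t_\ell=\tau^{\gamma^t_\ell}$ and $p^t_\ell=\tau^{-\gamma^t_\ell-3g^t_\ell/4}$. Then $a_{ts}=X$, with $w_\ell=\tau^{-3g_\ell/4}$. The special up and down terms are $\tau^{-3/4}$ and $\tau^{-1/4}$. The other up terms are at least $1$, and the other down terms are at most $1/\tau$. The same matching shows that every proper subset satisfies GARP, whereas

$$E(D)=\frac{\tau^{1/4}+\tau^{-1/4}+m-2}{\tau^{3/4}+\tau^{-3/4}+m-2}\longrightarrow0\qquad\text{as }\tau\to\infty.$$

### 3.3. Long Cycles with Two Goods

With two goods, every violation contains a violating pair. Its full severity may nevertheless be visible only on a long cycle.

**Proposition 3.** *For $k\ge1$ and $0<h\le1/100$, some $D\in\mathcal D(2,e^{8kh})$ has $E_k(D)-E(D)\ge h^2/3$.*

*Proof.* For $i\in[2k]$, put $b_i:=i+2$ if $i$ is odd and $b_i:=i-2$ if $i$ is even, with the two exceptions $b_{2k-1}:=2k+2$ and $b_2:=-1$. Let $q^i:=(e^{ih},e^{-ih})$ and $p^i:=(e^{-b_ih},e^{b_ih})$. Relative prices are at most $e^{(4k+4)h}\le e^{8kh}$, and

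$$r_{ij}=\frac{\cosh((j-b_i)h)}{\cosh((i-b_i)h)}.$$

Consider the cycle that runs up the odd indices and then down the even ones. Its two exceptional steps have ratio $\cosh(2h)/\cosh(3h)$, and its other steps have ratio $1/\cosh(2h)$. Since $\cosh^2(2h)\le1+\frac92h^2\le\cosh(3h)$, its value is at most $1/\cosh(2h)$.

Every ordered pair that is not a step of this cycle has ratio at least $\cosh(h)/\cosh(2h)$. A cycle of length at most $k$ must use such a pair. The gap is therefore at least $(\cosh h-1)/\cosh(2h)\ge h^2/3$. ∎

### 3.4. Proof of the Helly Theorem

*Proof of Theorem 1.* The gap never exceeds $1$. If $441\theta\le1$, Proposition 1 with $\delta=441\theta$ gives the upper bound.

For $m\ge3$, let $N$ be the least even integer greater than $k^{1/(m-1)}$, so that $N\le3k^{1/(m-1)}$. Apply Proposition 2 with $h:=\min\{1/100,\ln\rho/(2N)\}$. The dataset has more than $k$ observations, so every $k$ of them satisfy GARP. For $m=2$, apply Proposition 3 with $h:=\min\{1/100,\ln\rho/(8k)\}$.

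In both cases the dataset lies in $\mathcal D(m,\rho)$, the gap is at least $(h/4000)^2$, and $h\ge\frac1{100}\min\{1,\sqrt\theta\}$. We may therefore take $c=(4\cdot10^5)^{-2}$, a value that we have not tried to optimize. ∎

## 4. Pairwise Tests with Two Goods

In contrast with Remark 1, pairs always reveal a definite part of the inefficiency when there are two goods. On a logarithmic scale, the guaranteed part is exactly one half.

**Theorem 2 (Quantitative Rose Theorem).** *Every dataset on two goods satisfies*

$$E_2(D)^2\le E(D)\le E_2(D).$$

*Conversely, for every $k\ge2$ and $\eta\in(0,1)$, there is a sequence of two-good datasets along which $E_k\to\eta$ and $E\to\eta^2$.*

*Proof.* Only the first inequality and the converse need proof. Assume that $\kappa:=-\ln E(D)>0$, since otherwise both indices equal $1$. Restrict attention to a shortest cycle of value $E(D)$. Let $L\ge2$ be its length, and write $i^+$ for the successor of $i$.

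If $r_{ij}\le E(D)$ for some $j\ne i^+$ on the cycle, then the step $i\to j$ would shorten it. So $q^{i^+}$ is the unique cheapest bundle of the cycle at $p^i$. In particular, no two of these bundles are proportional, and we may number them so that $\det(q^s,q^t)>0$ for $s<t$.

Let $\pi^t$ be the price vector of the predecessor of $t$, and define

$$G(s,t):=\ln\frac{\langle\pi^t,q^s\rangle}{\langle\pi^t,q^t\rangle}\ge0.$$

Then

$$-\ln r_{ij}=G(i,i^+)-G(j,i^+)\qquad\text{and}\qquad G(i,i^+)\ge\kappa.\tag{4}$$

In the plane, we have the identity

$$\langle\pi,q\rangle\langle\pi',q'\rangle-\langle\pi,q'\rangle\langle\pi',q\rangle=\det(\pi,\pi')\det(q,q').$$

Applied to $(\pi,\pi',q,q')=(\pi^s,\pi^t,q^s,q^t)$, it shows that $\det(\pi^s,\pi^t)<0$ for $s<t$. Applied to $(\pi^t,\pi^u,q^s,q^t)$, it then shows that

$$G(s,u)\ge G(s,t)+G(t,u)\qquad\text{whenever }s\le t\le u\text{ or }s\ge t\ge u.\tag{5}$$

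For $s\le t$, put $F(s,t):=G(s,t)$ and $B(s,t):=G(t,s)$. For $s>t$, set both to zero. By (5), both functions are nonincreasing in $s$ and nondecreasing in $t$.

Call $i$ *forward* if $i<i^+$, and *backward* otherwise. For a forward $i$ and a backward $j$, consider the conditions

$$F(i,j)\ge\kappa/2\quad\text{and}\quad B(i^+,j)\le\kappa/2,\tag{6}$$

$$B(i,j)\ge\kappa/2\quad\text{and}\quad F(i,j^+)\le\kappa/2.\tag{7}$$

Condition (6) implies that $i<j$ and $-\ln r_{ij}\ge\kappa/2$. Indeed, if $j\le i^+$, then (4) and (5) give $-\ln r_{ij}\ge F(i,j)$. If $j>i^+$, then (4) gives $-\ln r_{ij}\ge\kappa-B(i^+,j)$. Symmetrically, (7) implies that $-\ln r_{ji}\ge\kappa/2$. It therefore suffices to find a pair that satisfies both conditions.

Call a forward $i$ *maximal* if the interval $[i,i^+]$ is not contained in the interval of another forward observation. Observation $1$ is maximal, and it satisfies (7) together with its predecessor. Among all pairs $(i,j)$ that satisfy (7) with $i$ maximal and $j$ backward, choose one with $i^++j$ largest. We show that (6) cannot fail.

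**Case 1: $F(i,j)<\kappa/2$.** Since $F(i,i^+)\ge\kappa$, we have $j<i^+\le L$. The cycle must pass from $\{j+1,\dots,L\}$ to $\{1,\dots,j\}$, so some backward $t$ has $t^+\le j<t$. Then $B(i,t)\ge B(i,j)$ and $F(i,t^+)\le F(i,j)$. Hence $(i,t)$ satisfies (7), contradicting our choice.

**Case 2: $B(i^+,j)>\kappa/2$.** Now $i^+<j\le L$, so some maximal forward $s$ has $s\le i^+<s^+$. The maximality of $i$ forces $s>i$. Then $B(s,j)\ge B(i^+,j)$ and $F(s,j^+)\le F(i,j^+)$. Hence $(s,j)$ satisfies (7), again a contradiction.

This proves that $E_2(D)\le e^{-\kappa/2}=\sqrt{E(D)}$.

For the converse, take $2k$ observations $R_1,\dots,R_k,S_1,\dots,S_k$ and a parameter $T\to\infty$. The bundles with subscript $j$ have the form $(T^j\alpha,T^{-j}\beta)$. We use $(\alpha,\beta)=(\eta,1)$ for $R_j$ and $(1,\eta)$ for $S_j$, except that $R_1$ has $(\eta^2,1)$ and $S_k$ has $(1,\eta^2)$. The prices are as follows.

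- At $R_i$, the price vector is $(\eta T^{-i-1},T^i)$. The cost of a bundle with subscript $j$ tends to $\beta$ if $j=i$, to $\eta\alpha$ if $j=i+1$, and to infinity otherwise.
- At $S_i$, the price vector is $(T^{-i},\eta T^{i-1})$. The cost tends to $\alpha$ if $j=i$, to $\eta\beta$ if $j=i-1$, and to infinity otherwise.

Every expenditure tends to $1$. The ratios along the cycle $R_1,\dots,R_k,S_k,\dots,S_1$ tend to $\eta^2$, and all other ratios have limits of at least $\eta$. This cycle has length $2k>k$, and the value of the cycle $R_1,S_1$ tends to $\eta$. Hence $E\to\eta^2$ and $E_k\to\eta$. ∎

## 5. MIP Relaxations via $k$-wise Convexification

Following He and Hu (2026), let $\tilde a_{ij}$ equal $n/(n+1)$, $0$ or $-1/(n+1)$ according as $a_{ij}$ is positive, zero or negative. For $I\subseteq[n]$, define

$$S_I:=\bigl\{(x,\phi)\in\{0,1\}^I\times[0,1]^I\ :\ x_i(\phi_i-\phi_j+\tilde a_{ij})\ge0\ \text{ for }i,j\in I\bigr\}.$$

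The *level-$k$ relaxation* is

$$z_k(D):=\max\Bigl\{\tfrac1n\textstyle\sum_ix_i\ :\ (x_I,\phi_I)\in\operatorname{conv}(S_I)\ \text{ for all }|I|\le k\Bigr\}.$$

By their Proposition 3, $z_n(D)=\mathsf{HM}(D)$. By their Theorem 3, $z_2(D)$ is the linear programming bound of their compact formulation. Thus $1-z_k(D)$ is a lower bound on the fraction of observations that must be deleted to restore GARP. We ask when a comparable number of deletions restores efficiency $1-\delta$.

**Theorem 3.** *Let $\rho\ge2$ and $0<\delta<1$, and let $c$ be the constant of Theorem 1.*

1. *If $m\ge2$ and $k\ge(42\log_2\rho/\sqrt\delta)^{m-1}$, then every $D\in\mathcal D(m,\rho)$ satisfies*
$$1-\mathsf{HM}_\delta(D)\le O(\log k\log\log k)\,\bigl(1-z_k(D)\bigr),$$
*with an absolute implied constant.*
2. *If $m\ge3$, $\delta<c$ and $k<(\sqrt c\,\log_2\rho/\sqrt\delta)^{m-1}$, then $\mathcal D(m,\rho)$ contains arbitrarily large datasets with $1-z_k(D)\le k/(n+1)$ on which $1-\mathsf{HM}_\delta(D)$ stays bounded away from zero.*

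Section 5.1 describes what the relaxation detects, and Section 5.2 combines this with the results of Section 3.

### 5.1. What the Relaxation Detects

**Lemma 3.** *If $|I|\le k$ and the observations in $I$ violate GARP, then the level-$k$ relaxation implies $\sum_{i\in I}(1-x_i)\ge1$. If $k\le n$ and no such $I$ exists, then $z_k(D)\ge1-k/(n+1)$.*

*Proof.* Suppose that $I$ violates GARP and that a point of $S_I$ has $x=\mathbf 1$. Summing its constraints around a violating cycle gives $\sum\tilde a_{ij}\ge0$, which is false. So the stated inequality holds on $S_I$, and hence on its convex hull.

For the second claim, put $\eta:=k/(n+1)$ and fix $I$ with $|I|\le k$. Let $(n+1)\psi_i$ be the number of observations reachable from $i$ within $I$ by steps with nonpositive entries, counting $i$ itself. Then $0\le\psi_i\le\eta$. Moreover, $a_{ij}\le0$ implies $\psi_i\ge\psi_j$, and GARP ensures that $a_{ij}<0$ implies $\psi_i\ge\psi_j+1/(n+1)$. Thus $(\mathbf 1,\psi)\in S_I$.

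The point $(\mathbf 0,\mathbf 1-(1-\eta)\psi/\eta)$ also lies in $S_I$. Averaging these two points with weights $1-\eta$ and $\eta$ gives $((1-\eta)\mathbf 1,\eta\mathbf 1)$. These values do not depend on $I$, so they define a feasible solution. ∎

### 5.2. Proof of the Threshold Theorem

We use the following theorem of Even et al. (1998), which builds on Seymour (1995). Consider a digraph on $\nu$ nodes with nonnegative arc weights $w$. If nonnegative arc lengths $y$ give every directed cycle length at least $1$, then some set of arcs of weight $O(\log\nu\log\log\nu)\langle w,y\rangle$ meets every directed cycle.

*Proof of Theorem 3.* For part 1, take an optimal solution and put $y_i:=1-x_i$. Consider any cycle $C$ of value at most $1-\delta/2$. Proposition 1, applied to its observations with tolerance $\delta/4$, finds at most $k$ of them that violate GARP. By Lemma 3,

$$\sum_{i\in C}y_i\ge1\qquad\text{for every cycle }C\text{ of value at most }1-\delta/2.\tag{8}$$

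Normalize prices to lie in $[1,\rho]^m$. For $t\in\mathbb Z$, call $\{i:\rho^t\le\|q^i\|_1<\rho^{t+2}\}$ a *window*. Each observation belongs to two windows.

Any set of efficiency below $1-\delta$ contains a cycle of value below $1-\delta$ that lies in one window. Indeed, on a shortest cycle of value below $1-\delta$, every bundle is cheapest at the prices of its predecessor. The $\ell_1$-norms of these bundles therefore differ by a factor of at most $\rho$. It thus suffices to destroy such cycles in each window separately.

Fix a window and rescale its bundles so that $1\le\|q^i\|_1<\rho^2$. Put $\pi^i:=p^i/\langle p^i,q^i\rangle\in[\rho^{-3},\rho]^m$, $\tau:=1+\delta/8$ and $b:=\delta/(8\rho m)$. Round each coordinate of $\pi^i$ up to an integer power of $\tau$. Round each coordinate of $q^i$ up to a number $b\tau^{s}$ with $s$ a nonnegative integer. The rounded vectors satisfy

$$r_{ij}\le\langle\hat\pi^i,\hat q^j\rangle\le\tau^2r_{ij}+\delta/4.\tag{9}$$

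In particular, $r_{ij}<1-\delta$ implies $\langle\hat\pi^i,\hat q^j\rangle\le1-\delta/2$.

Let $M:=\log_\tau(10\rho^4/\delta)=O(\delta^{-2}\log\rho)$. There are at most $(M+2)^m$ rounded price vectors. The exponents of a rounded bundle satisfy $\sum_\ell\tau^{s_\ell}\le m+\tau\rho^2/b\le m\tau^M$. By the inequality of arithmetic and geometric means, $\sum_\ell s_\ell\le mM$, so there are at most $(e(M+1))^m$ rounded bundles. The total number $\nu$ of rounded vectors therefore satisfies $\log\nu=O(\log k)$.

Form a bipartite digraph on the rounded bundles and the rounded prices, with two kinds of arcs.

- There is an arc $\hat q\to\hat\pi$ whenever some observation rounds to $(\hat\pi,\hat q)$. Its weight is the number of such observations, and its length is their smallest $y_i$.
- There is an arc $\hat\pi\to\hat q$ whenever $\langle\hat\pi,\hat q\rangle\le1-\delta/2$. It has length zero and a weight too large for it to be selected below.

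Given a directed cycle, choose on each arc of the first kind an observation with the smallest $y_i$. By (9), these observations form a cycle of value at most $1-\delta/2$. By (8), the directed cycle has length at least $1$.

The quoted theorem now gives a set of arcs of the first kind that meets every directed cycle. Its weight is at most $O(\log k\log\log k)$ times the sum of the $y_i$ in the window. Delete the observations on these arcs. A surviving cycle of value below $1-\delta$ in the window would, by (9), give a closed walk that avoids the selected arcs, which is impossible. Summing over the windows proves part 1.

For part 2, the hypotheses say that $\delta<c\min\{1,\theta\}$. Take the dataset used in the proof of Theorem 1. It has $L>k$ observations and efficiency below $1-\delta$, and all its proper subsets satisfy GARP. For any multiple $n$ of $L$, repeat each observation $n/L$ times.

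Every $k$ observations still satisfy GARP, so Lemma 3 gives $1-z_k(D)\le k/(n+1)$. A subset of efficiency at least $1-\delta$ must omit all copies of some observation. Hence $1-\mathsf{HM}_\delta(D)\ge1/L$. ∎

## 6. Conclusion

Although the shortest violation of GARP can be arbitrarily long, a severe violation at bounded relative prices always contains a short one. We have determined this trade-off up to absolute constants. With two goods and unrestricted prices, we have found the exact guarantee given by pairs. For three or more goods, the same trade-off identifies how far pairwise convexification must be extended before its bound becomes reliable at a given tolerance.

These are worst-case statements, and they are consistent with the nearly exact pairwise bounds that He and Hu (2026) observe on perturbed Cobb–Douglas data. We leave open the best constants in Theorem 1 and the best rounding factor in Theorem 3.
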